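# Learning to Sell to a Multi-Parameter Buyer Takes Quadratically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who has only samples of a buyer's preferences can still learn a nearly optimal mechanism. Gonczarowski and Weinberg showed that polynomially many samples suffice whenever the buyer's values are Lipschitz functions of $m$ independent parameters. The right polynomial has remained unknown. We determine it for a single buyer: up to logarithmic factors, $m^2/\varepsilon^2$ samples are necessary and sufficient to come within $\varepsilon$ of the optimal revenue. More generally, if values are bounded by $H\in[1,m]$, the sample complexity is $\widetilde\Theta(m^{3/2}\min\{H,\sqrt m\}/\varepsilon^2)$. The upper bound is attained by an exactly truthful mechanism and needs no assumption on the marginal distributions. The lower bound applies to all learners and all mechanisms, including randomized ones.

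## 1 Introduction

Classical mechanism design assumes that the seller knows the distribution of the buyer's preferences. In practice this distribution must be inferred from data, which turns revenue maximization into a learning problem [7]. When each buyer is described by one number, the problem is well understood, and its sample complexity is known up to logarithmic factors [12].

Much less is known when a buyer has many parameters, such as one value for each of $m$ items. Even with a single buyer, an optimal mechanism may offer infinitely many lotteries, and its revenue can fall when values rise [13]. If the parameters are correlated, exponentially many samples are needed [9]. Gonczarowski and Weinberg [10] showed that independence removes this obstacle. Polynomially many samples suffice for every valuation that is Lipschitz in the parameters, which includes additive and unit-demand valuations.

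Their theorem does not identify the polynomial. For one buyer with values in $[0,m]$, their approach combined with the sharper generalization bound of [11] uses about $m^5/\varepsilon^4$ samples. We know of no earlier lower bound that is superlinear in $m$. This leaves the following question:

> *How many samples does it take to sell almost optimally to a buyer with $m$ independent parameters?*

We show that the answer is $m^2/\varepsilon^2$, up to logarithmic factors. The learner is simple. It optimizes over the product of the empirical marginals and then lowers the prices slightly, by a nonlinear rule. In the other direction, we give a Lipschitz valuation on which no learner does better. Both bounds extend to a buyer with smaller values. For instance, the answer for values in $[0,1]$ is $m^{3/2}/\varepsilon^2$.

### 1.1 A motivating example: Charging an entry fee

Let $W$ be the buyer's value for her favorite outcome. Since $W$ is a Lipschitz function of independent parameters, it fluctuates on a scale of at most $\sqrt m$. The seller can charge a fee slightly below $\mathbb E W$ and let the buyer take any outcome. This comes within $\widetilde O(\sqrt m)$ of the optimal revenue. So although prices can be as large as $m$, only about $\sqrt m$ is at stake in further optimization.

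Now suppose that the parameters are bits. Then $N$ samples determine their distribution up to total variation distance about $\sqrt{m/N}$. Multiplying the two quantities suggests a loss of $m/\sqrt N$.

This guess is correct, but the calculation proves neither direction. For continuous parameters, the empirical distribution is at total variation distance one from the truth. Moreover, a buyer who walks away costs the seller the whole fee, which can be far more than $\sqrt m$. As for the lower bound, it is not clear that detailed knowledge of the distribution helps the seller at all, because a buyer can evade finely tuned prices by choosing a slightly different outcome.

### 1.2 Outline of the paper

Section 2 defines the model and states the two bounds. Sections 3 and 4 explain the ideas behind them. We then review related work and list open questions. The appendices contain complete proofs.

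## 2 Theoretical Results

### 2.1 The Lipschitz model

We use the single-buyer case of the model in [10], scaled so that the parameter range and the Lipschitz constant equal one.

**Definition 1 (Lipschitz model).** Let $1\le H\le m$, and let $O$ be a finite set of outcomes that contains a null outcome $\bot$. An *$(m,H)$-valuation* is a function $v:[0,1]^m\times O\to[0,H]$ with $v(t,\bot)=0$ and
$$|v(t,o)-v(t',o)|\le\|t-t'\|_1\qquad\text{for all }t,t',o.$$
The buyer's *type* $t$ is drawn from a product distribution $P=P_1\times\dots\times P_m$. The seller knows $v$ but not $P$.

For a lottery $x$ over $O$, we write $v(t,x)$ for the expected value. A truthful and individually rational mechanism for one buyer can be described by the options it offers.

**Definition 2 (Menus and regret).** A *menu* $M$ is a compact set of options $(x,p)$, where $x$ is a lottery and $p\in[0,H]$ is a price. It must contain $(\bot,0)$. Type $t$ chooses an option that maximizes $v(t,x)-p$, with ties going to the higher price. We write $\mathrm{Rev}(M,P)$ for the expected price paid and $\mathrm{OPT}(P)=\sup_M\mathrm{Rev}(M,P)$. The *regret* of $M$ is $\mathrm{OPT}(P)-\mathrm{Rev}(M,P)$.

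A learner is a possibly randomized map from $N$ independent samples of $P$ to a menu. Throughout, $c$ and $C$ denote positive universal constants, and
$$\sigma=\min\{H,\sqrt m\}.$$

### 2.2 Sample complexity

**Upper bound.** Our first theorem holds for every valuation in the model.

**Theorem 3.** *Let $v$ be an $(m,H)$-valuation and let $\varepsilon,\delta\in(0,1)$. There is a learner that, for every product distribution, has regret at most $\varepsilon$ with probability at least $1-\delta$ if*
$$N\;\ge\;C\,\frac{\sigma\, m^{3/2}}{\varepsilon^2}\,\log^8\!\Big(\frac{2m}{\varepsilon}\Big)\log\Big(\frac{2m}{\varepsilon\delta}\Big).$$

In particular, $\widetilde O(m^2/\varepsilon^2)$ samples suffice for an additive buyer with $m$ independent item values in $[0,1]$. The proof is in Appendix A.

**Lower bound.** Our second theorem shows that the polynomial factor cannot be improved for any $H$.

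**Theorem 4.** *For all $m\ge2$ and $1\le H\le m$, there is an $(m,H)$-valuation with the following property. For every $N\ge1$ and every learner, there is a product distribution on which, with probability at least $1/384$, the regret exceeds*
$$c\,\min\Big\{\sigma,\ \sqrt{\sigma\, m^{3/2}/N}\Big\}.$$

Regret is nonnegative, so the bound also holds in expectation with a smaller constant. The proof is in Appendix B.

Together, the theorems show that for $\varepsilon$ below a universal constant and for failure probability $1/400$, the sample complexity of the Lipschitz model is
$$\widetilde\Theta\!\left(\frac{m^{3/2}\min\{H,\sqrt m\}}{\varepsilon^2}\right).$$
The range of the values thus stops mattering at $H=\sqrt m$.

## 3 Lower Bounds for the Lipschitz Model

We describe the construction for $H\ge\sqrt m$. Half of the parameters form a sign vector $z$ whose coordinates have small unknown biases $\alpha\theta_i$, with $\theta_i\in\{\pm1\}$. The other half have a known distribution and generate a number $y\in[-2,2]$.

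Outcomes are sign vectors. The buyer's *target* is $\mathrm{sgn}(y)\,z$, and her value for it is proportional to $\sqrt m\,|y|$. Her value for other outcomes decays linearly over a Hamming distance of order $\sqrt m$. The target jumps when $y$ changes sign. The value vanishes at that point, so the valuation is still Lipschitz.

We choose the law of $y$ so that, when there are no biases, a whole interval of prices is optimal. Buyers with $y>0$ make the high prices more attractive to the seller, and buyers with $y<0$ make the low prices more attractive. The biases break the tie. If an outcome $o$ correlates with $\theta$, then a buyer with target $o$ is more likely to have $y>0$, and so $o$ should cost more.

A seller who knows $\theta$ can therefore set prices according to $\langle\theta,o\rangle/\sqrt m$. The buyer must change about $\sqrt m$ coordinates to move this score by a constant, and doing so costs her more than she saves. The seller gains on the order of $\alpha m$.

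To bound the gain of a learner, we draw $\theta$ at random and condition on the samples, as in the lower bound of Schmidt et al. [18] for robust classification. Revenue is linear in the distribution. Hence the learner's menu is in effect evaluated on the posterior predictive distribution. For $\alpha=c/\sqrt N$, the biases of that distribution are on average a small fraction of the true ones, and the learner obtains only a small fraction of the gain.

## 4 Upper Bounds for the Lipschitz Model

Theorem 3 follows from a deterministic statement about pairs of product distributions. Let $\mathcal D_j$ be the dyadic partition of $[0,1]$ into $2^j$ intervals.

**Definition 5 (Closeness).** Product distributions $P$ and $Q$ are *$\kappa$-close* if for every $j\ge1$,
$$\sum_{i=1}^m\sum_{I\in\mathcal D_j}\frac{(P_i(I)-Q_i(I))^2}{P_i(I)+Q_i(I)}\le\kappa^2\,2^j,$$
where $0/0=0$.

The product of the empirical marginals is $\widetilde O(\sqrt{m/N})$-close to $P$ with high probability. Next, fix $\gamma\in(0,\frac12]$ and put
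$$L=\log_2\frac{2m}{\gamma}\ge2,\qquad \kappa=\frac{\gamma}{2^{10}L^2\sigma^{1/2}m^{1/4}},\qquad W(t)=\max_o v(t,o).\tag{1}$$

**Definition 6 (Logarithmic discount).** Given a menu $M$ and a product distribution $Q$, let
$$B=\min\{H,\ \mathbb E_QW+\sqrt{mL}\},\qquad r(p)=\sigma+B-p .$$
For $0\le\beta<\sigma$, obtain $M_\beta$ from $M$ by deleting all options priced above $B$ and replacing each remaining price $p$ by
$$p-\beta\ln\frac{r(0)}{r(p)}.$$

We call $r(p)$ the *shortfall* of the price $p$.

**Theorem 7.** *Let $P$ and $Q$ be $\kappa$-close, and suppose that $\mathrm{Rev}(M,Q)\ge\mathrm{OPT}(Q)-\gamma$. Then*
$$\mathrm{Rev}(M_\gamma,P)\ \ge\ \mathrm{OPT}(Q)-88\gamma L^2 .$$

The learner takes $Q$ to be the product of the empirical marginals, finds such a menu $M$, and outputs $M_\gamma$.

The proof compares the buyer's choices under a geometric sequence of discounts. Between the shortfalls at two consecutive discounts of order $\beta$, we can insert a function whose logarithm is $O(1/\beta)$-Lipschitz. Consecutive functions in this sequence have nearly the same mean under $Q$, since otherwise a discount would improve on a nearly optimal menu. This gives an upper bound on the shortfall by a sum of nonnegative pieces. The rougher a piece is, the smaller its mean.

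We then move continuously from $Q$ to $P$ and track each piece. On coarse dyadic scales we use its small mean, and on fine scales we use its smoothness. Because the discount is logarithmic, the second estimate involves the *average* shortfall, which is $\widetilde O(\sigma)$, in place of the price range $H$.

## 5 Related Work

We concentrate on work about learning mechanisms from samples.

- Gonczarowski and Weinberg [10] proved polynomial sample bounds for Lipschitz valuations. They allow any number of bidders, while we treat one. Their method rounds the parameters to a grid and optimizes over the empirical product distribution. We use the same empirical distribution, but no single grid.

- Guo, Huang, Tang and Zhang [11] showed that $O(mk/\varepsilon^2)$ samples suffice for any $[0,1]$-valued objective over a product of $m$ distributions with support size $k$. In our model, rounding with a loss of $\varepsilon$ uses $k\approx mH/\varepsilon^2$. After rescaling, this gives $O(m^2H^3/\varepsilon^4)$ samples, which is the bound quoted in the introduction when $H=m$.

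- Brustle, Cai and Daskalakis [4] derive learnability from the robustness of mechanisms in the Prokhorov and related distances. Their results also cover some dependent items. Theorem 7 is a robustness statement of this kind that relies on independence and uses all scales at once.

- Guo, Huang and Zhang [12] settled the sample complexity for single-parameter bidders. Their analysis uses revenue monotonicity, which fails for multi-parameter buyers [13].

- Morgenstern and Roughgarden [15], Cai and Daskalakis [5], and Teng and Wang [20] learn mechanisms from restricted families, such as item pricings. Our benchmark is the best of all menus.

**Discounting.** A proportional discount is a standard way to protect revenue against small errors in the values [1, 6, 14]. The idea is usually attributed to Nisan. Lemma 9 applies the same exchange argument to a nonlinear discount.

**Probabilistic tools.** Dyadic decompositions of empirical measures go back to Dudley [8]. One step of Lemma 11 is a form of the level-one inequality [19]. Lemma 17 evaluates the learner on the posterior predictive distribution, following [18], and then applies a standard mutual information bound.

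## 6 Discussion and Future Directions

Incentives enter both bounds. They force the payments of a nearly optimal menu to be regular, which is why continuous parameters cost only logarithmic factors when $H\ge\sqrt m$. They also leave just enough room for prices to depend on a weak signal that is spread over all coordinates.

**Future directions.** Our results leave three questions open.

**Specific valuations.** The lower bound is for the worst case over the Lipschitz model, and its valuation is not additive. Theorem 3 applies to additive and unit-demand buyers, but we do not claim that it is tight for them.

**Several bidders.** A discount for one bidder changes the allocations of the others. Our argument therefore does not give the optimal dependence on the number of bidders.

**Computation and logarithms.** The learner solves a linear program of exponential size. We have not addressed running time, nor tried to minimize the power of the logarithm.

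## A Omitted proofs for the upper bound

Lemma 8 shows that the ceiling $B$ is close to the optimal revenue. Lemmas 9 and 10 split the shortfall into pieces, and Lemma 11 bounds the rate at which the mean of one piece can change. These lemmas give Theorem 7. Lemma 12 then supplies the closeness needed for Theorem 3.

We use the notation of (1) and Definition 6, and $M$ is a menu as in Theorem 7. Note that $1\le\sigma\le H\le\sigma\sqrt m$. The concentration and information inequalities used in the appendices can be found in [3].

### A.1 Decomposing the shortfall

**Lemma 8.** *We have $B-\mathrm{OPT}(Q)\le3\sigma\sqrt L$ and $\mathrm{Rev}(M_0,Q)\ge\mathrm{OPT}(Q)-2\gamma$.*

*Proof.* Changing one coordinate changes $W$ by at most one. Let $a=\sqrt{mL}$. By McDiarmid's inequality, each of the events $W>\mathbb E_QW+a$ and $W<\mathbb E_QW-a$ has probability at most $e^{-2L}\le\gamma/H$ under $Q$.

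Offering every outcome at the price $(\mathbb E_QW-a)_+$ thus earns at least $\mathbb E_QW-a-\gamma$. Hence $B-\mathrm{OPT}(Q)\le2a+\gamma\le3\sqrt{mL}$. We also have $B-\mathrm{OPT}(Q)\le H$, and the first claim follows.

Deleting the options above $B$ affects only the types that chose one of them. These types have $W>B$, an event of probability at most $\gamma/H$. Each of them paid at most $H$, so the deletion loses at most $\gamma$. ∎

The discounted price is a strictly increasing function of $p$, because its derivative is $1-\beta/r(p)>0$. It also vanishes at $p=0$. Hence $M_\beta$ is a menu. Let $R_\beta(t)=r(p)$, where $p$ is the *original* price of the option that type $t$ chooses from $M_\beta$. Then $\sigma\le R_\beta\le2H$.

Every discount is at most $\beta\ln(2H)\le\beta L$. So for every distribution $\mu$,
$$\mathrm{Rev}(M_\beta,\mu)\ \ge\ \sigma+B-\mathbb E_\mu R_\beta-\beta L,\tag{2}$$
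with equality when $\beta=0$. We combine this with Lemma 8 and with $\mathrm{Rev}(M_\beta,Q)\le\mathrm{OPT}(Q)$ to get
$$\mathbb E_QR_0\le5\sigma L,\qquad \mathbb E_Q[R_0-R_\beta]\le\beta L+2\gamma.\tag{3}$$

**Lemma 9.** *For $0\le\beta<\beta'<\sigma$ and all types $t,t'$,*
$$R_{\beta'}(t')\le R_\beta(t)\exp\Big(\frac{2\|t-t'\|_1}{\beta'-\beta}\Big).$$

*Proof.* Let $(x,p)$ be the choice of $t$ from $M_\beta$, and let $(x',p')$ be the choice of $t'$ from $M_{\beta'}$, both written with their original prices. Then
$$\begin{aligned}
v(t,x)-p-\beta\ln r(p)&\ge v(t,x')-p'-\beta\ln r(p'),\\
v(t',x')-p'-\beta'\ln r(p')&\ge v(t',x)-p-\beta'\ln r(p).
\end{aligned}$$
Adding the two inequalities gives
$$(\beta'-\beta)\ln\frac{r(p')}{r(p)}\le v(t,x)-v(t',x)+v(t',x')-v(t,x')\le2\|t-t'\|_1 .\qquad∎$$

**Lemma 10.** *Let $\gamma_l=2^l\gamma$. There are an integer $0\le J\le L-1$ and nonnegative functions $d_0,\dots,d_J$ whose sum $f$ satisfies $R_\gamma\le f\le R_0$, such that for all $l,t,t'$,*
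$$\mathbb E_Qd_l\le20\gamma_lL,\qquad |d_l(t)-d_l(t')|\le\frac2{\gamma_l}\|t-t'\|_1\big(f(t)+f(t')\big).$$

*Proof.* Let $J$ be the largest integer with $2^{J+1}\gamma\le\sigma$. Then $0\le J\le L-1$ and $\gamma_J>\sigma/4$. Put $\beta_l=\gamma_l-\gamma$, so that $\beta_0=0$, $\beta_1=\gamma$, $\beta_{l+1}-\beta_l=\gamma_l$ and $\beta_{J+1}<\sigma$. For $0\le l\le J$, define
$$f_l(t)=\inf_{t'}\ R_{\beta_l}(t')\exp\big(2\|t-t'\|_1/\gamma_l\big).$$
Lemma 9 and the choice $t'=t$ give
$$R_{\beta_{l+1}}\le f_l\le R_{\beta_l}.$$
Set $f_{J+1}=0$ and $d_l=f_l-f_{l+1}$. The $d_l$ are nonnegative, and their sum is $f=f_0$.

For $l<J$ we have $d_l\le R_0-R_{\beta_{l+2}}$. So (3) gives $\mathbb E_Qd_l\le4\gamma_lL+2\gamma\le 20\gamma_lL$. For $l=J$ it gives $\mathbb E_Qd_J\le5\sigma L\le20\gamma_JL$.

Finally, $\ln f_l$ is an infimum of $(2/\gamma_l)$-Lipschitz functions, so it is $(2/\gamma_l)$-Lipschitz. Since $|a-b|\le\frac12(a+b)|\ln a-\ln b|$ for positive $a$ and $b$, and since $f_l\le f$,
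$$|f_l(t)-f_l(t')|\le\frac1{\gamma_l}\|t-t'\|_1\big(f(t)+f(t')\big).$$
The same bound holds for $f_{l+1}$, and the claim for $d_l$ follows. ∎

### A.2 Changing the distribution

**Lemma 11.** *Let $\mu$ be a product distribution. For each $i$, let $\xi_i\ll\mu_i$ be a finite signed measure of total mass zero, and assume that*
$$\sum_i\sum_{I\in\mathcal D_j}\frac{\xi_i(I)^2}{\mu_i(I)}\le\kappa^22^j\qquad\text{for all }j\ge1.\tag{4}$$
*Let $d$ and $f$ be measurable functions with $0\le d\le2H$, $\sigma\le f\le2H$ and*
$$|d(t)-d(t')|\le\Lambda\|t-t'\|_1\big(f(t)+f(t')\big).$$
*Write $g_i(z)=\mathbb E_{t\sim\mu}\,d(z,t_{-i})$. Then for every $\eta\in(0,1]$,*
$$\sum_i\int g_i\,\mathrm d\xi_i\ \le\ 32\,\eta L^2\,(\mathbb E_\mu d+\gamma)+140\,\frac{\Lambda\kappa^2}{\eta}\,L\sqrt m\ \mathbb E_\mu f .$$

*Proof.* We discard the intervals of $\mu_i$-measure zero. Let $F_i(z)=\mathbb E_{t\sim\mu}f(z,t_{-i})$. Write $g_i[I]$ and $F_i[I]$ for the averages over $I$ under $\mu_i$, and write $I^-$ for the parent of $I$.

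The function $g_i$ is Lipschitz and $\xi_i$ has total mass zero. Telescoping over the levels therefore gives
$$\sum_i\int g_i\,\mathrm d\xi_i=\sum_{j\ge1}T_j,\qquad T_j=\sum_i\sum_{I\in\mathcal D_j}\xi_i(I)\big(g_i[I]-g_i[I^-]\big).$$
For $I\in\mathcal D_j$, the parent has length $2^{1-j}$. Averaging the assumption on $d$ yields
$$\big|g_i[I]-g_i[I^-]\big|\le\Lambda2^{1-j}\big(F_i[I]+F_i[I^-]\big).\tag{5}$$
Call the level $j$ *coarse* if $\kappa^22^j\le\eta^2$, and *fine* otherwise.

*Fine levels.* The functions $F_i(t_i)-\mathbb E_\mu f$ are projections of $f-\mathbb E_\mu f$ onto mutually orthogonal subspaces of $L^2(\mu)$. Hence
$$\sum_i\mathbb E_{\mu_i}F_i^2\le m(\mathbb E_\mu f)^2+\mathrm{Var}_\mu f\le3m(\mathbb E_\mu f)^2,$$
where the last step uses $1\le f\le2m$. By (4), (5), the Cauchy–Schwarz inequality and Jensen's inequality,
$$|T_j|\le\Lambda2^{1-j}\cdot\kappa2^{j/2}\cdot2\sqrt{3m}\ \mathbb E_\mu f .$$
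Every fine level has $2^{-j/2}<\kappa/\eta$. Summing the geometric series shows that the fine levels contribute at most $24\Lambda\kappa^2\sqrt m\,\mathbb E_\mu f/\eta$.

*Coarse levels.* By (1), the number of coarse levels is at most
$$2\log_2(1/\kappa)\le20+4\log_2L+2L\le16L.$$
Fix one such level $j$. We split $T_j$ according to the size of the ratio $\xi_i(I)/\mu_i(I)$.

First consider the pairs $(i,I)$ with $|\xi_i(I)|>\eta\mu_i(I)$. By (4), their masses $|\xi_i(I)|$ sum to at most $\kappa^22^j/\eta$. By (5) and $f\le2H$, they contribute at most $8\Lambda H\kappa^2/\eta$.

For the remaining pairs, let $\rho_i$ equal $\xi_i(I)/\mu_i(I)$ on $I$. Let $\rho_i$ vanish elsewhere. Define
$$Z_i=\rho_i(t_i)-\mathbb E_\mu\big[\rho_i(t_i)\ \big|\ \text{the interval of }\mathcal D_{j-1}\text{ containing }t_i\big],\qquad Z=\sum_iZ_i .$$
Conditional expectation is self-adjoint, so these pairs contribute exactly $\sum_i\mathbb E_\mu[g_i(t_i)Z_i]=\mathbb E_\mu[dZ]$.

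The $Z_i$ are independent and centered. They satisfy $|Z_i|\le2\eta$ and $\sum_i\mathbb EZ_i^2\le\kappa^22^j\le\eta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E e^{Z/(2\eta)}\le e^{1/4}$. Now we use $0\le d\le2H$ and $x_+\le e^{x-1}$:
$$\begin{aligned}
\mathbb E_\mu[dZ]&\le2\eta L\,\mathbb E_\mu d+4\eta H\,\mathbb E\Big(\frac Z{2\eta}-L\Big)_+\\
&\le2\eta L\,\mathbb E_\mu d+4\eta He^{-L}\\
&\le2\eta L\,(\mathbb E_\mu d+\gamma).
\end{aligned}$$

Adding up all levels gives the bound
$$32\eta L^2(\mathbb E_\mu d+\gamma)+\frac{\Lambda\kappa^2}{\eta}\big(128LH+24\sqrt m\,\mathbb E_\mu f\big).$$
The lemma follows because $H\le\sigma\sqrt m\le\sqrt m\,\mathbb E_\mu f$ and $L\ge2$. ∎

*Proof of Theorem 7.* Take $f$ and $d_0,\dots,d_J$ from Lemma 10. For $u\in[0,1]$, let $\mu^u$ be the product of the marginals $(1-u)Q_i+uP_i$. Define
$$D_l(u)=\mathbb E_{\mu^u}d_l,\qquad\Phi(u)=\mathbb E_{\mu^u}f=\sum_lD_l(u),\qquad\Phi^*=\max_{u\in[0,1]}\Phi(u).$$
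Each $D_l$ is a polynomial in $u$. Its derivative is $\sum_i\int g_i\,\mathrm d(P_i-Q_i)$, where $g_i$ is formed from $d_l$ and $\mu^u$ as in Lemma 11.

For $0<u<1$, let $\omega(u)=\min\{u,1-u\}^{-1/2}$. Note that $\int_0^1\omega<3$. Since $\mu^u_i\ge(P_i+Q_i)/\omega(u)^2$, the measures $\xi_i=(P_i-Q_i)/\omega(u)$ satisfy (4).

Apply Lemma 11 with $\Lambda=2/\gamma_l$ and $\eta=\gamma/(96L^2\gamma_l)$. By (1), the coefficient of $\mathbb E_\mu f$ is
$$\frac{26880\,L^3\kappa^2\sqrt m}{\gamma}\le\frac{\gamma}{9\sigma L}.$$
We obtain
$$D_l'(u)\le\omega(u)\Big[\frac{\gamma}{3\gamma_l}\big(D_l(u)+\gamma\big)+\frac{\gamma\,\Phi^*}{9\sigma L}\Big].$$
Grönwall's inequality then gives, for all $u\in[0,1]$,
$$D_l(u)+\gamma\le e^{\gamma/\gamma_l}\Big(D_l(0)+\gamma+\frac{\gamma\,\Phi^*}{3\sigma L}\Big).$$
We have $e^{\gamma/\gamma_l}\le1+2\gamma/\gamma_l\le3$ and $D_l(0)\le20\gamma_lL$. Therefore
$$D_l(u)-D_l(0)\le41\gamma L+\frac{\gamma\,\Phi^*}{\sigma L}.$$

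Sum over the at most $L$ values of $l$ and maximize over $u$. Using $\Phi(0)\le5\sigma L$ and $\gamma/\sigma\le\frac12$, we get
$$\Phi^*-\Phi(0)\le41\gamma L^2+\frac\gamma\sigma\Phi^*\le41\gamma L^2+5\gamma L+\frac12\big(\Phi^*-\Phi(0)\big).$$
Hence $\Phi(1)\le\Phi(0)+87\gamma L^2$. Since $R_\gamma\le f\le R_0$, this implies
$$\mathbb E_PR_\gamma\le\mathbb E_QR_0+87\gamma L^2.$$
Finally, (2) and Lemma 8 give
$$\mathrm{Rev}(M_\gamma,P)\ge\mathrm{Rev}(M_0,Q)-87\gamma L^2-\gamma L\ge\mathrm{OPT}(Q)-88\gamma L^2.\qquad∎$$

### A.3 From closeness to samples

**Lemma 12.** *Let $\widehat P$ be the product of the empirical marginals of $N$ samples from $P$, and let $\ell=\ln(4mN/\delta)$. With probability at least $1-\delta$, the distributions $P$ and $\widehat P$ are $\sqrt{2m\ell/N}$-close.*

*Proof.* If $2^j>N$, the sum in Definition 5 is at most $2m\le(2m\ell/N)2^j$. The other levels contain at most $2mN$ pairs $(i,I)$.

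For one such pair, write $q=P_i(I)$ and $\hat q=\widehat P_i(I)$. The Chernoff bound states that $\mathrm{kl}(\hat q\,\|\,q)\le\ell/N$ with probability at least $1-2e^{-\ell}$, where $\mathrm{kl}$ is the binary relative entropy. Also, $\mathrm{kl}(\hat q\,\|\,q)\ge(\hat q-q)^2/(2\max\{q,\hat q\})$. By a union bound, with probability at least $1-\delta$ every such term in Definition 5 is at most $2\ell/N$. Level $j$ has $m2^j$ terms. ∎

*Proof of Theorem 3.* Take $\gamma=c\,\varepsilon/\log^2(2m/\varepsilon)$, with $c$ small enough that $\gamma\le\frac12$ and $176\gamma L^2\le\varepsilon$. Then $L=O(\log(2m/\varepsilon))$, and the bound on $N$ ensures that $2m\ell/N\le\kappa^2$. By Lemma 12, $P$ and $\widehat P$ are $\kappa$-close with probability at least $1-\delta$.

On this event, Theorem 7 with $Q=\widehat P$ shows that the learner's menu earns at least $\mathrm{OPT}(\widehat P)-88\gamma L^2$ under $P$. Closeness is symmetric. Applying Theorem 7 with the roles exchanged therefore gives $\mathrm{OPT}(\widehat P)\ge\mathrm{OPT}(P)-88\gamma L^2$. The regret is at most $176\gamma L^2\le\varepsilon$. ∎

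## B Omitted proofs for the lower bound

We first define the instance and check in Lemma 14 that it belongs to the model. Lemmas 15 and 16 bound the optimal revenue without and with biases. Lemma 17 bounds the gain of a learner, and Theorem 4 follows. We need two classical results.

**Fact 13.**

(a) *[2] The sum of $n$ independent uniform variables on $[0,1]$ has density at most $\sqrt{2/n}$.*

(b) *[16, 17] For a single item whose value is a bounded random variable $X\ge0$, no menu of allocation probabilities and prices earns more than $\sup_pp\cdot\Pr[X\ge p]$.*

### B.1 The hard instance

Let
$$n=\lfloor m/2\rfloor,\qquad k=\lceil\sqrt m/\sigma\rceil,\qquad h=\sigma/60 .$$
Then $n\ge m/3$ and $k\le2\sqrt m/\sigma$. After shifting some coordinates, and ignoring one if $m$ is odd, we write a type as $(s,z)$ with $s\in[0,1]^n$ and $z\in[-\frac12,\frac12]^n$.

**The signed value.** Define a law on $[-2,2]$ by
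$$\Pr[y\ge p]=\frac{6-p}{24}\quad(0<p\le2),\qquad
\Pr[y\le-p]=\begin{cases}\dfrac{4-p}{24}&(0<p\le1),\\[2mm]\dfrac1{3p}-\dfrac{6-p}{24}&(1\le p\le2),\end{cases}$$
with the remaining mass at zero. Direct calculation shows that
$$p\cdot\Pr[|y|\ge p]\le\tfrac13\ \text{ for all }p>0,\ \text{ with equality for }p\in[1,2].\tag{6}$$

Besides its atoms at $0$ and $2$, this law has density at least $1/24$ throughout $[-2,2]$. Its quantile function is therefore $24$-Lipschitz. Let $G$ be the distribution function of a sum of $n$ independent uniform variables, and let $y(s)$ be the $G(\sum_is_i)$-quantile of the law above. For uniform $s$, the variable $y(s)$ has exactly this law. By Fact 13(a), the map $y(\cdot)$ is $(59/\sqrt m)$-Lipschitz in the $\ell_1$ norm.

**The valuation.** Let $A=\{\pm\frac1{2k},\pm\frac2{2k},\dots,\pm\frac k{2k}\}$ and $O=A^n\cup\{\bot\}$. For $o\in A^n$, define
$$K(z,o)=\Big(1-\frac2{\sqrt n}\sum_{i=1}^n\min\{1,\,2k|z_i-o_i|\}\Big)_+$$
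and
$$v\big((s,z),o\big)=h\,\big[\,y(s)_+\,K(z,o)+(-y(s))_+\,K(-z,o)\,\big].$$

When $z\in A^n$, the sum inside $K$ is the Hamming distance between $z$ and $o$. Let the buyer's *target* be $\tau=z$ if $y\ge0$ and $\tau=-z$ otherwise. Her value for $o$ is then $h|y|K(\tau,o)$.

**Lemma 14.** *The function $v$ is an $(m,H)$-valuation.*

*Proof.* Its values lie in $[0,2h]\subseteq[0,H]$. Its Lipschitz constant in $s$ is at most $59h/\sqrt m\le1$. The Lipschitz constant of $K$ in $z$ is at most $4k/\sqrt n\le14/\sigma$. So the Lipschitz constant of $v$ in $z$ is at most $28h/\sigma\le1$. ∎

**The distributions.** Fix $0<\alpha\le1/\sqrt n$ and put
$$\Delta=h\alpha\sqrt n .$$
For $\theta\in[-1,1]^{n\times k}$, let $\theta_i(\cdot)$ be the odd function on $A$ with $\theta_i(\frac a{2k})=\theta_{ia}$ for $a=1,\dots,k$. Under $P_\theta$, all coordinates are independent, $s$ is uniform, and
$$\Pr[z_i=\zeta]=\frac{1+\alpha\,\theta_i(\zeta)}{2k}\qquad\text{for }\zeta\in A.$$

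### B.2 Lower bound

**Lemma 15.** *We have $\mathrm{OPT}(P_0)\le h/3$.*

*Proof.* Under $P_0$, the vector $z$ is symmetric and independent of $y$. Hence $\tau$ is independent of $y$. Condition on $\tau$. An option $(x,p)$ gives utility $h|y|q-p$, where $q=\mathbb E_{o\sim x}K(\tau,o)\in[0,1]$ and $K(\tau,\bot)=0$. The menu therefore acts as a menu for a single item of value $h|y|$. By Fact 13(b) and (6), it earns at most $h/3$. ∎

**Lemma 16.** *For every $\theta\in\{\pm1\}^{n\times k}$, we have $\mathrm{OPT}(P_\theta)\ge h/3+\Delta/32$.*

*Proof.* On $[1,2]$, let
$$\psi(p)=p\cdot\Pr[y\ge p]=\frac{p(6-p)}{24}.$$
This function increases from $10/48$ to $16/48$, and its derivative is at least $1/12$. For $o\in A^n$, define $\lambda(o)\in[-1,1]$ and $p(o)\in[1,2]$ by
$$\lambda(o)=\sin\Big(\frac1{\sqrt n}\sum_i\theta_i(o_i)\Big),\qquad \psi(p(o))=\frac{13}{48}+\frac{\lambda(o)}{16}.$$
Consider the menu that offers each outcome $o$ at the price $h\,p(o)$.

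Changing one coordinate of $o$ changes $\lambda$ by at most $2/\sqrt n$, and hence changes $p$ by at most $3/(2\sqrt n)$. Suppose that an outcome $o$ at Hamming distance $j\ge1$ from $\tau$ gives nonnegative utility. Then $|y|\ge1$ and $K(\tau,o)>0$. Its utility, divided by $h$, is
$$|y|\Big(1-\frac{2j}{\sqrt n}\Big)-p(o)\ \le\ |y|-p(\tau)-\frac{j}{2\sqrt n}.$$
So the buyer purchases her target if $|y|\ge p(\tau)$, and purchases nothing otherwise.

By (6), $p\cdot\Pr[y\le-p]=\frac13-\psi(p)$ on $[1,2]$. Since $\lambda$ is odd, the revenue equals
$$h\,\mathbb E\Big[\psi(p(z))+\frac13-\psi(p(-z))\Big]=\frac h3+\frac h8\,\mathbb E\lambda(z).$$

It remains to show that $\mathbb E\lambda(z)\ge\alpha\sqrt n/4$. The variables $\theta_i(z_i)$ are independent signs with mean $\alpha$. Writing $\phi=1/\sqrt n$, we have
$$\mathbb E\lambda(z)=\mathrm{Im}\,(\cos\phi+\mathrm i\alpha\sin\phi)^n .$$
This complex number has modulus at least $(1-\frac1{2n})^n\ge\frac12$. Its argument is $n\arctan(\alpha\tan\phi)$. By concavity of the arctangent, the argument is at least $\alpha\sqrt n$. It is at most $\alpha\sqrt n\tan1<\pi/2$. Hence $\mathbb E\lambda(z)\ge\alpha\sqrt n/\pi$. ∎

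**Lemma 17.** *Draw $\theta$ uniformly from $\{\pm1\}^{n\times k}$. Let $M$ be the output of any learner on a sample $S\sim P_\theta^N$, and let*
$$X=\mathrm{Rev}(M,P_\theta)-\mathrm{Rev}(M,P_0).$$
*Then $|X|\le2\Delta$ and $\mathbb EX\le2\Delta\,\alpha\sqrt{N/k}$.*

*Proof.* Let $\theta'\in[-1,1]^{n\times k}$, and let $\|\cdot\|$ denote the Frobenius norm. Bounding the relative entropy of each coordinate by its $\chi^2$-divergence gives
$$\mathrm{KL}(P_{\theta'}\|P_0)\le\alpha^2\|\theta'\|^2/k.$$
No type pays more than $2h$. So by Pinsker's inequality, every menu satisfies
$$|\mathrm{Rev}(M,P_{\theta'})-\mathrm{Rev}(M,P_0)|\le2h\alpha\|\theta'\|/\sqrt k.\tag{7}$$
Taking $\theta'=\theta$ proves the first claim.

Now condition on $S$ and on the learner's randomness. This fixes $M$. The prior and the likelihood both factor over the rows of $\theta$, so the rows are independent under the posterior. Moreover, $P_\theta$ is affine in each row. The posterior average of $P_\theta$ is therefore $P_{\bar\theta}$, where $\bar\theta=\mathbb E[\theta\mid S]$. Since revenue is linear in the distribution, (7) gives
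$$\mathbb EX=\mathbb E\big[\mathrm{Rev}(M,P_{\bar\theta})-\mathrm{Rev}(M,P_0)\big]\le2h\alpha\sqrt{\mathbb E\|\bar\theta\|^2/k}.$$

To bound $\bar\theta$, apply Pinsker's inequality to the posterior of each entry, and then use the independence of the entries under the prior:
$$\mathbb E\|\bar\theta\|^2\le2\sum_{i,a}I(\theta_{ia};S)\le2I(\theta;S)\le2N\,\mathbb E\,\mathrm{KL}(P_\theta\|P_0)\le2Nn\alpha^2 .$$
Pinsker's inequality in fact gives (7) with an additional factor of $1/\sqrt2$, because $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Keeping this factor, we obtain
$$\mathbb EX\le2h\alpha\sqrt{\frac{2Nn\alpha^2}{2k}}=2\Delta\,\alpha\sqrt{N/k}.\qquad∎$$

*Proof of Theorem 4.* First suppose that $N\ge nk$. Set $\alpha=\frac1{128}\sqrt{k/N}$, which is at most $1/\sqrt n$, and draw $\theta$ as in Lemma 17. By Lemmas 15 and 16, the regret is at least
$$Y=\Delta/32-X.$$
Lemma 17 gives $Y\le3\Delta$ and $\mathbb EY\ge\Delta/64$. Since
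$$\mathbb EY\le\Delta/128+3\Delta\Pr[Y>\Delta/128],$$
the regret exceeds $\Delta/128$ with probability at least $1/384$. The same then holds for some fixed $\theta$. Finally, $nk\ge m^{3/2}/(3\sigma)$, and so
$$\Delta=\frac{\sigma}{7680}\sqrt{\frac{nk}{N}}\ \ge\ c\,\sqrt{\frac{\sigma\,m^{3/2}}{N}} .$$

If $N<nk$, we regard the learner as one that receives $nk$ samples and ignores some of them. The previous case then applies with $\Delta=\sigma/7680$. ∎
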